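# On a Short Proof of Containment for Adaptive Markov Chain Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Roberts and Rosenthal [4] showed that simultaneous polynomial drift conditions, together with Diminishing Adaptation, make an adaptive Markov chain Monte Carlo (MCMC) algorithm ergodic. We give a short, self-contained proof of all four parts of their theorem. It uses no stopping times and quotes no convergence bound for Markov chains. We also shorten the application to adaptive Metropolis algorithms.

## 1 Introduction

Adaptive MCMC algorithms, such as the adaptive Metropolis algorithm of Haario et al. [12], choose each transition kernel in the light of the run so far. The resulting process is not Markov, and it may fail to converge even though every kernel preserves the target. Roberts and Rosenthal [18] proved that two conditions rule this out: *Diminishing Adaptation*, which the user controls, and *Containment*, which is much harder to check.

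The main general criterion of Bai, Roberts and Rosenthal [4, Theorem 5] derives Containment from polynomial drift conditions. Its proof starts from a quantitative convergence theorem of Fort and Moulines [10]. It then develops Dynkin's formula and a comparison lemma for adaptive processes, bounds modulated moments of return times to a small set, and decomposes the path at its last visit to that set. The closely related work of Atchadé and Fort [2] also goes through moments of return times.

In this paper we replace the study of return times by one pointwise inequality. If $W$ is a suitably scaled polynomial drift function with exponent $\alpha$, and $p=1/(1-\alpha)$, then every kernel satisfies

$$P_\gamma \min\Big\{1,\frac{W}{j^p}\Big\}\le \min\Big\{1,\frac{W}{(j+1)^p}\Big\}+\frac{b}{j^p}.$$

The errors are summable in $j$, so $W(X_n)$ is bounded in probability under any adaptation. Nested drift conditions reduce to this case by taking a geometric mean. The remaining ingredient, uniform convergence of the individual kernels, is a short induction.

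### 1.1 Preliminaries

Let $\pi$ be a probability measure on a measurable space $\mathcal X$. Let $\{P_\gamma:\gamma\in\mathcal Y\}$ be Markov kernels, jointly measurable in $(x,\gamma)$, with $\pi P_\gamma=\pi$. An *adaptive MCMC algorithm* is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal G_n)$ and started at a point $(x_0,\gamma_0)$, such that

$$\mathbb P(X_{n+1}\in A\mid\mathcal G_n)=P_{\Gamma_n}(X_n,A). \tag{1}$$

Write $\|\mu\|=\sup_A|\mu(A)|$, and put

$$D_n=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|,\qquad M_\epsilon(x,\gamma)=\inf\{n\ge1:\|P^n_\gamma(x,\cdot)-\pi\|\le\epsilon\}.$$

As usual, $D_n$ and $M_\epsilon(X_n,\Gamma_n)$ are taken to be measurable. Each of the following properties is required for every starting point.

- *Ergodicity:* $\|\mathbb P(X_n\in\cdot)-\pi\|\to0$.
- *Diminishing Adaptation:* $D_n\to0$ in probability.
- *Containment:* for each $\epsilon>0$, the sequence $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability.

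**Theorem 1** ([18])**.** *An adaptive MCMC algorithm that satisfies Diminishing Adaptation and Containment is ergodic.*

To keep the argument self-contained, a proof is included in Section 4.1.

### 1.2 Organisation of the Paper

Section 2 states the main theorem and compares our argument with earlier ones. Section 3 states the application to adaptive Metropolis algorithms. The proofs are collected in Section 4. The whole proof of the main theorem is in Sections 4.1 and 4.2.

## 2 Ergodicity via Simultaneous Polynomial Ergodicity

Following [4], the family $\{P_\gamma\}$ is *simultaneously polynomially ergodic* (S.P.E.) when the four conditions below hold. All sets and functions are measurable, and only objects carrying the subscript $\gamma$ may depend on $\gamma$.

**A1:** Every $P_\gamma$ is $\phi_\gamma$-irreducible and preserves $\pi$.

**A2:** There are a set $C$ with $\pi(C)>0$, an integer $m\ge1$, a constant $\delta>0$ and probability measures $\nu_\gamma$ such that $P_\gamma^m(x,\cdot)\ge\delta\nu_\gamma$ for $x\in C$.

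**A3:** There are an integer $q\ge1$ and finite positive functions $V_0\le V_1\le\dots\le V_q$, with $V_q$ bounded on $C$, such that for $0\le k<q$,

$$P_\gamma V_{k+1}\le V_{k+1}-V_k+b_k\mathbb I_C,\qquad V_k\ge c_k,\qquad V_k-b_k\ge\alpha_kV_k\ \text{ on } C^c.$$

Here $c_k>0$, $\alpha_k\in(0,1)$ and $b_k<\infty$. Necessarily $b_k>0$, since otherwise $P_\gamma^nV_{k+1}\le V_{k+1}-nc_k$ for all $n$.

**A4:** $\pi(V_q^\beta)<\infty$ for some $\beta\in(0,1]$.

**Theorem 2** ([4, Theorem 5])**.** *Each of the following conditions implies Containment, and therefore implies ergodicity under Diminishing Adaptation.*

(i) *S.P.E. holds with $q>2$.*

(ii) *S.P.E. holds with $q\ge2$, and $V_1\le\psi(V_0)$ for an increasing function $\psi$.*

(iii) *(A1) and (A2) hold, and there are $c>0$, $b'>b>0$, $\alpha\in(0,1)$ and a finite function $V\ge1$, bounded on $C$, such that*

$$P_\gamma V\le V-cV^\alpha+b\mathbb I_C,\qquad cV^\alpha\ge b'\ \text{ on }C^c.$$

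(iv) *(A1), (A2) and (A4) hold, there are $b'>b>0$ and finite functions $1\le V_0\le V_1$, bounded on $C$, such that*

$$P_\gamma V_1\le V_1-V_0+b\mathbb I_C,\qquad V_0\ge b'\ \text{ on }C^c,$$

*and $V_1(X_n)$ is bounded in probability.*

The proof is in Section 4.2.

**Remark 1.** The proof does not use irreducibility, (A4), or the function $\psi$, so these hypotheses can be dropped. In particular, (i) and (ii) merge into the single condition $q\ge2$. In [4], the lower bounds by $b'$ are printed with a factor $\mathbb I_{C^c}$ and for all $x$. They can only be meant on $C^c$, and we have written them that way.

**Remark 2.** Theorem 2 goes back to Bai [3]. The closest alternative treatment is that of Atchadé and Fort [2]. Their Theorem 2.1 assumes uniform convergence of the kernels and a return-time moment slightly beyond the first, so the sufficiency of $q=2$ is to be expected from their work. Their Corollary 2.2 gives a version of (iii) under one-step minorisation on every level set of $V$.

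Among later works, Brown and Rosenthal [5] refer to [4] for boundedness in probability under polynomial drift, and their subgeometric bounds [6] assume a rate for the adaptation. The elementary account of Laitinen and Vihola [16] concentrates on uniformly ergodic kernels.

**Remark 3.** The steps that we have not found elsewhere are Lemmas 1 and 2 below. They replace Lemmas 5 and 6, Propositions 8 and 9, and Theorems 8–10 of [4]. They have the following antecedents.

- Uniform-in-time bounds for non-Markov processes with negative drift were obtained by Pemantle and Rosenthal [17], using a last-visit decomposition.
- Time-dependent transforms of a drift function were used by Douc et al. [8, Proposition 2.1] to bound return times.
- Jarner and Roberts [15, Lemma 3.5] used concavity to pass from one polynomial drift condition to a nested family. Lemma 2 goes in the opposite direction.

We claim no new idea in the other two steps. Lemma 3 is the classical coupling argument with a bivariate drift [20], written as an induction. For comparable bounds, see [1] when $m=1$, and see [7, Lemma 4.3], which builds on [13] and also avoids return times. The proof of Theorem 1 is the frozen-kernel comparison of [18] written as a telescoping sum; compare [2, 11].

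## 3 Ergodicity of Adaptive Metropolis Algorithms

Now let $\pi=e^{-f}$ be a density on $\mathbb R^d$. Let $P_\gamma$ be the Metropolis kernel whose proposed increment has density $q_\gamma(z)=q_\gamma(-z)$. Write $n(x)=x/|x|$, and for $f\in C^1$ put

$$\eta_1=\liminf_{|x|\to\infty}\langle n(x),n(\nabla f(x))\rangle,\qquad \eta_2=\liminf_{|x|\to\infty}\langle n(x),\nabla f(x)\rangle.$$

The tails are *exponential* if $\eta_2>0$, and *lighter than exponential* if $\eta_2=\infty$. They are *hyperbolic* if $f\in C^2$ and, for some $r\in(0,1)$ and all large $|x|$, the quantities $f$, $|\nabla f|$, $|\nabla^2f|$ lie between positive multiples of $|x|^r$, $|x|^{r-1}$, $|x|^{r-2}$ respectively.

**Assumption 1.** $\pi$ is bounded, and is bounded away from zero on compact sets.

**Assumption 2.** $f\in C^1$ and $\eta_1>0$.

**Assumption 3.** For some $\iota,\zeta>0$, we have $q_\gamma(z)\ge\iota$ whenever $|z|\le\zeta$.

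**Assumption 4.** There are $\epsilon\in(0,\eta_1)$, $\beta\in(0,\eta_2)$ and $3/(\beta\epsilon)\le\rho<\Delta<\infty$ such that

$$\inf_{\gamma,\,|u|=1}\int_{S(u)}|z|\,q_\gamma(z)\,dz>\frac{3(e+1)}{\beta\epsilon(e-1)},\qquad S(u)=\{z:\rho\le|z|\le\Delta,\ |n(z)-u|<\epsilon/3\}.$$

**Assumption 5.** The $q_\gamma$ all vanish outside one bounded set.

**Theorem 3** ([4, Theorem 6])**.** *Under Assumptions 1–3 and Diminishing Adaptation, an adaptive Metropolis algorithm is ergodic in each of these cases:*

(i) *the tails are lighter than exponential;*

(ii) *the tails are exponential and Assumption 4 holds;*

(iii) *the tails are hyperbolic and Assumption 5 holds.*

The proof is in Section 4.3.

**Remark 4.** We deduce all three cases from Theorem 2(iii), using the test function $\pi^{-s}$. This function comes from [19, 14], and it is used for hyperbolic tails in [8, 2]. The reduction of (i) to (ii) is from [4]. For (iii), the proof in [4] instead uses a power of $f$ and estimates from [9].

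Assumption 4 as printed in [4] also allows $\Delta=\infty$. The proof there takes $|x|\ge2\Delta$, and so covers only finite $\Delta$. This restriction is necessary.

**Proposition 1.** *Theorem 3(ii) is false if $\Delta=\infty$ is allowed.*

The proof is in Section 4.4.

## 4 Proofs of the Results

### 4.1 Proof of Theorem 1

Fix $\epsilon>0$, and choose $N$ with $\mathbb P(M_\epsilon(X_n,\Gamma_n)>N)\le\epsilon$ for all $n$. Since $\|P_\gamma^k(x,\cdot)-\pi\|$ is non-increasing in $k$,

$$|\mathbb E\,P^N_{\Gamma_n}(X_n,A)-\pi(A)|\le2\epsilon\quad\text{for all } n \text{ and } A.$$

Put $h_k=P_{\Gamma_n}^{N-k}(\cdot,A)$ for $0\le k\le N$. These functions take values in $[0,1]$, are known at time $n$, and satisfy $h_k=P_{\Gamma_n}h_{k+1}$ and $h_N=\mathbb I_A$. By (1), for $k<N$,

$$|\mathbb E\,h_{k+1}(X_{n+k+1})-\mathbb E\,h_k(X_{n+k})|=\big|\mathbb E\big[(P_{\Gamma_{n+k}}-P_{\Gamma_n})h_{k+1}(X_{n+k})\big]\big|\le\sum_{i=n}^{n+N-1}\mathbb E D_i.$$

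Summing over $k$ gives

$$\|\mathbb P(X_{n+N}\in\cdot)-\pi\|\le2\epsilon+N\sum_{i=n}^{n+N-1}\mathbb E D_i.$$

The last term tends to zero as $n\to\infty$, because $D_i\le1$ and $D_i\to0$ in probability. □

### 4.2 Proof of Theorem 2

We need three lemmas. The first two control the adaptive process, and the third concerns a single kernel.

**Lemma 1.** *Let $W:\mathcal X\to(0,\infty)$, $b,c>0$ and $\alpha\in(0,1)$ satisfy*

$$P_\gamma W\le W-cW^\alpha+b\quad\text{for all }\gamma. \tag{2}$$

*Then $W(X_n)$ is bounded in probability.*

*Proof:* Let $p=1/(1-\alpha)>1$. Multiplying $W$ by $\lambda>0$ multiplies $c$ by $\lambda^{1-\alpha}$ and $b$ by $\lambda$, so we may assume $c=p$. For $j\ge1$, put $\varphi_j=\min\{1,W/j^p\}$. We claim that

$$P_\gamma\varphi_j\le\varphi_{j+1}+b/j^p. \tag{3}$$

Where $W\ge(j+1)^p$, this holds because $\varphi_{j+1}=1$. Elsewhere $W^\alpha=W\cdot W^{-1/p}\ge W/(j+1)$, so (2) and Bernoulli's inequality give

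$$P_\gamma W\le\Big(1-\frac p{j+1}\Big)W+b\le\Big(\frac j{j+1}\Big)^pW+b.$$

Dividing by $j^p$ proves (3).

Now apply (1) and (3) $n$ times:

$$\mathbb P(W(X_n)\ge j^p)\le\mathbb E\,\varphi_j(X_n)\le\varphi_{j+n}(x_0)+\sum_{i=j}^{j+n-1}\frac b{i^p}\le\frac{W(x_0)}{j^p}+\sum_{i\ge j}\frac b{i^p}.$$

The right side does not depend on $n$, and it tends to zero as $j\to\infty$. □

**Lemma 2.** *If (A3) holds with $q\ge2$, then $W=\sqrt{V_1V_2}$ satisfies (2) with $\alpha=1/3$.*

*Proof:* Put $s=c_0/V_1$ and $t=V_1/V_2$. Both lie in $(0,1]$, and

$$\max\{s,t\}\ge(s^2t)^{1/3}=(c_0/W)^{2/3}.$$

On $C^c$ we have $P_\gamma V_1\le(1-s)V_1$ and $P_\gamma V_2\le(1-t)V_2$. There, by Cauchy–Schwarz,

$$P_\gamma W\le W\sqrt{(1-s)(1-t)}\le W\big(1-\tfrac12\max\{s,t\}\big)\le W-\tfrac12c_0^{2/3}W^{1/3}.$$

On $C$, both $W\le V_2$ and $P_\gamma W\le V_2+b_1$ are bounded, so (2) holds for large enough $b$. □

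**Lemma 3.** *Let $\pi P=\pi$, and let $P^m(x,\cdot)\ge\delta\nu$ for $x\in C$, where $\nu$ is a probability measure and $0<\delta\le1$. Suppose that $U:\mathcal X\to[0,\infty)$ and $b'>b>0$ satisfy*

$$PU\le U+b\ \text{ on }\mathcal X,\qquad PU\le U-b'\ \text{ on }C^c. \tag{4}$$

*Put $\theta=b'-b$ and $K=m(\theta+2b)/\delta$. Then for all $x$ and $n\ge1$,*

$$\|P^n(x,\cdot)-\pi\|\le\int\min\Big\{1,\frac{U(x)+U(y)+K}{\theta n}\Big\}\,\pi(dy). \tag{5}$$

*Proof:* Fix $A$ and put $u_n(x,y)=P^n(x,A)-P^n(y,A)$. Then $|u_n|\le1$ and $P^n(x,A)-\pi(A)=\int u_n(x,y)\,\pi(dy)$. It therefore suffices to show that

$$\theta n\,|u_n(x,y)|\le U(x)+U(y)+K\quad\text{for all }x,y.$$

This holds for $n\le m$, since $K\ge\theta m$. Let $n>m$, and assume it for all smaller indices.

If $x$ or $y$ lies outside $C$, then $PU(x)+PU(y)\le U(x)+U(y)-\theta$. Since $u_n(x,y)$ is the average of $u_{n-1}$ under $P(x,\cdot)\otimes P(y,\cdot)$,

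$$\theta n|u_n|\le\theta+\theta(n-1)|u_n|\le\theta+PU(x)+PU(y)+K\le U(x)+U(y)+K.$$

If $x,y\in C$, write $P^m(x,\cdot)=\delta\nu+(1-\delta)R_x$ with $R_x$ a probability measure, and likewise for $y$. The terms in $\nu$ cancel, so $u_n(x,y)$ is $1-\delta$ times the average of $u_{n-m}$ under $R_x\otimes R_y$. Also $(1-\delta)R_x(U)\le P^mU(x)\le U(x)+mb$. Hence

$$\theta n|u_n|\le\theta m+\theta(n-m)|u_n|\le\theta m+U(x)+U(y)+2mb+(1-\delta)K=U(x)+U(y)+K.\qquad\square$$

*Proof of Theorem 2:* In each case there is a function $U$ that satisfies (4) for every $P_\gamma$, with common constants, and for which $U(X_n)$ is bounded in probability.

- In (i) and (ii), take $U=V_1$, $b=b_0$ and $b'=b_0+\alpha_0c_0$. Boundedness follows from Lemmas 1 and 2, since $V_1\le\sqrt{V_1V_2}$.
- In (iii), take $U=V$ and apply Lemma 1.
- In (iv), take $U=V_1$. Boundedness is assumed.

Fix $\epsilon,L>0$. By (5) and bounded convergence, there is an $N$ such that $M_\epsilon(x,\gamma)\le N$ for all $\gamma$ and all $x$ with $U(x)\le L$. Thus

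$$\sup_n\mathbb P(M_\epsilon(X_n,\Gamma_n)>N)\le\sup_n\mathbb P(U(X_n)>L).$$

The right side tends to zero as $L\to\infty$. This is Containment, and Theorem 1 gives ergodicity. □

### 4.3 Proof of Theorem 3

*Small sets.* Every ball $C=\{|x|\le R\}$ with $R>0$ satisfies (A2). Indeed, accepted moves between points of $C$ at distance at most $\zeta$ have density at least $\lambda=\iota\inf_C\pi/\sup\pi$. Take an integer $m\ge3R/\zeta$. For $x\in C$ and $0\le k\le m$, let $B_k$ be the ball of radius $R/m$ centred at $(1-k/m)x$. Then $B_1,\dots,B_m\subset C$, points of consecutive balls are within $\zeta$ of each other, and $B_m$ does not depend on $x$. So

$$P_\gamma^m(x,\cdot)\ge(\lambda\operatorname{Vol}B_m)^m\operatorname{Unif}(B_m).$$

*Reduction to a tail estimate.* For $s\in(0,1)$, let $V=(\sup\pi/\pi)^s\ge1$. In all three cases, $V$ is locally bounded and tends to infinity with $|x|$. With $w=f(x+z)-f(x)$,

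$$\frac{P_\gamma V(x)}{V(x)}-1=\int g(w)\,q_\gamma(z)\,dz,\qquad g(w)=\min\{1,e^{-w}\}(e^{sw}-1). \tag{6}$$

Convexity gives $e^{sw}-1\le s(e^w-1)$. Hence $g\le s$ and $P_\gamma V\le2V$.

It is enough to find $s$ and a ball $B$ such that

$$P_\gamma V\le V-V^{1/2}\quad\text{outside }B,\text{ for all }\gamma. \tag{7}$$

Then Theorem 2(iii) applies (see Remark 1) with $c=1$, $\alpha=1/2$, $b=2\sup_BV$ and $b'=b+1$, where $C\supset B$ is any ball about the origin outside which $V^{1/2}\ge b'$.

*Cases (i) and (ii).* In case (i), take $\epsilon=\eta_1/2$, $\rho=\zeta/2$ and $\Delta=\zeta$. By Assumption 3, the infimum in Assumption 4 is positive, so Assumption 4 holds for large $\beta$. It remains to treat (ii).

Put $\kappa=\beta\epsilon/3$, so that $\kappa\int_{S(u)}|z|q_\gamma(z)\,dz>2$. For large $|x|$, every $y$ within distance $\Delta$ of $x$ satisfies

$$|\nabla f(y)|\ge\beta,\qquad\langle n(y),n(\nabla f(y))\rangle\ge\epsilon,\qquad|n(y)-n(x)|\le\epsilon/3.$$

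For $z\in S(-n(x))$, it follows that $\langle n(z),\nabla f(y)\rangle\le-\kappa$ along the segment from $x$ to $x+z$. So $w\le-\kappa|z|$, and

$$g(w)\le e^{-s\kappa|z|}-1\le-s\kappa|z|e^{-s\kappa\Delta}.$$

Using $g\le s$ for all other $z$, we find that (6) is at most $s(1-2e^{-s\kappa\Delta})$. For small $s$ this is a negative constant, and (7) follows because $V\to\infty$.

*Case (iii).* Take $s=1/2$. Then $g$ is Lipschitz, and

$$g(t)+g(-t)=-(1-e^{-|t|/2})^2\le-t^2/16\quad\text{for }|t|\le1.$$

Put $t=\langle\nabla f(x),z\rangle$. Uniformly on the common bounded support of the $q_\gamma$, we have $t\to0$ and $w=t+O(|x|^{r-2})$ as $|x|\to\infty$. By the symmetry of $q_\gamma$ and Assumption 3, for large $|x|$ the quantity (6) is at most

$$-\frac\iota{32}\int_{|z|\le\zeta}\langle\nabla f(x),z\rangle^2dz+O(|x|^{r-2})\le-a|x|^{2r-2},$$

with $a>0$ independent of $\gamma$. Since $V$ grows faster than every power of $|x|$, (7) follows. □

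### 4.4 Proof of Proposition 1

On $\mathbb R^2$, take $\pi\propto e^{-F}$ with $F(x)=\sqrt{1+|x|^2}$. Then Assumptions 1 and 2 hold, $\eta_1=\eta_2=1$, and $F$ is 1-Lipschitz. Let $v_R$ denote the uniform density on the disc $\{|z|\le R\}$. We first build a non-ergodic algorithm without regard to Assumption 4.

*Two kinds of step.* For $y\in\mathbb R^2$, let $E_y$ be the set of $z$ for which both $F(y+z)-F(y)$ and $F(y-z)-F(y)$ lie in $(1,2)$. This set is symmetric, bounded and open. It is non-empty, since it contains a vector orthogonal to $y$.

A *resting* step uses the increment density $v_1$, and lowers $F$ by at most 1. A *pushing* step at time $n$ uses $0.1\,v_1+0.9\operatorname{Unif}(E_y)$ with parameter $y=X_n$. It changes $F$ by at most 2. Since $we^{-w}\ge2e^{-2}$ on $(1,2)$, its conditional mean change is at least $0.9\cdot2e^{-2}-0.1>0.1$.

*The adaptation.* Divide the times $n\ge1$ into consecutive epochs. Epoch $k$ consists of $k$ blocks, of lengths $100^{2k},100^{2k-1},\dots,100^{k+1}$ in that order. In each epoch, choose one block uniformly and independently of the past, as (1) permits. Push during that block and rest otherwise. For $n$ in epoch $k$, steps $n$ and $n+1$ are both resting with probability at least $1-2/k$. So Diminishing Adaptation holds.

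Condition on the chosen block, and let $T$ be its length. The centred increments of $F(X_n)$ in this block are martingale differences with total variance at most $4T$. By Chebyshev's inequality, $F$ rises by at least $T/20$ during the block, with probability at least $1-1600/T$. The rest of the epoch has length less than $T/99$. Hence, if epoch $k$ ends at time $n_k$,

$$\mathbb P\big(F(X_{n_k})\ge100^k\big)\to1. \tag{8}$$

*Enforcing Assumption 4.* At time $n$, replace the increment density $q$ by $(1-p_n)q+p_nv_{R/p_n}$, where $p_n=2^{-n-1}$. Take $\epsilon=\beta=1/2$, $\rho=12$ and $\Delta=\infty$. For $R\ge24$, the density $v_{R/p_n}$ gives a fixed positive mass to $S(u)\cap\{|z|\ge R/(2p_n)\}$. So the integral in Assumption 4 is at least a fixed multiple of $R$, and the required inequality holds for large $R$.

Assumption 3 holds with $\zeta=1$. Diminishing Adaptation persists because $p_n\to0$. With probability at least $1/2$ the new mixture component is never selected, and conditionally on that event the process has its previous law. By (8), the laws of $X_{n_k}$ are not tight, so the algorithm is not ergodic. □
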